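# Public Multi-Round Bribing and the Exact Price of Attacking Dispersed Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much capital a briber needs to force a safety violation in a Proof-of-Stake ledger that penalizes double signing. The briber publishes a contract, and parties then have $T$ rounds in which to double sign, publicly and irrevocably. We cover every finite contract whose messages and randomness are public and which takes no money from the parties. Parties are risk neutral, and each attempt to sign fails with a small fixed probability. The results hold for fixed $T$, in the limit where the largest party's power tends to zero.

Let $D$ be the pre-attack value of the deposits that an attack forfeits, and let $\rho=\sin^2\theta$ be the fraction of the token price that survives the attack. If the attack yields no income, the capital needed to make it succeed with probability tending to one in every subgame perfect equilibrium is exactly
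$$D\cdot\max\{\rho,\,1/T\}.$$
If the contract may also bet its balance on public coin flips at fair odds, the capital is exactly
$$\frac{\rho D}{\sin^2\big(\min\{T\theta,\pi/2\}\big)},$$
which becomes $D/T^2$ for $\rho=0$. If such a contract can also pledge attack proceeds larger than $\rho D$, the capital decays superexponentially in $T$. These formulas follow from matching upper and lower bounds for a general class of penalty rules.

## 1 Introduction

A Proof-of-Stake (PoS) ledger loses safety when parties that hold a fraction $\alpha$ of the power, usually one third, sign conflicting blocks. Many ledgers answer this threat with slashing, so that a party who double signs forfeits a deposit. Their security is commonly reported as the market value $D$ of the deposits that an attack would forfeit.

Karakostas, Kiayias and Zacharias [13] examine this figure when parties are rational and a successful attack lowers the token's price from $x_{\max}$ to $x_{\min}$. If the total deposit is $G$ tokens, then $D=\alpha Gx_{\max}$. They prove that fixed bribes totalling at most $D$ leave an equilibrium in which the attack fails. They also prove that bribes totalling about $Gx_{\min}$ support an equilibrium in which everybody attacks, because the forfeited deposits are then worth little.

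For a destructive attack these two amounts are far apart, and between them both equilibria can exist. The ledger's security therefore rests on one question: **how much capital does an adversary need to remove every good equilibrium?**

Real adversaries can do more than offer fixed bribes once. A smart contract can watch signatures arrive and make further offers. The following informal example shows why this matters. Let $x_{\min}=0$, so that signers need compensation only if the attack fails, and let $y$ be the fraction of the required power that signs in the first round.

- With one round, the contract must be able to refund $yD$ for every $y<1$. It needs $D$.
- With two rounds, $D/2$ is enough. If $y\le 1/2$, the contract refunds the signers. If $y>1/2$, it uses the same money to insure the missing signers in the second round. The attack then succeeds, and nobody needs a refund.
- With two rounds and fair bets, $D/4$ is enough. If $y<3/4$, the contract bets its balance and reaches the required $(1-y)D$ with probability $q=1/(4(1-y))$. The first signers' expected loss is $y(1-q)D\le D/4$. The winnings are never spent in the second round, so they cover this loss.

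We turn this reasoning into contracts with a unique equilibrium, and prove that no public contract does better.

### Analysis Outline and Contributions

Sections 3 and 4 define the model. Parties are risk neutral, signatures are public and irrevocable, and each attempt to sign fails with a fixed probability $\eta>0$, which may be arbitrarily small. A contract may use any finite pattern of public messages, public randomness and nonnegative payments. It cannot send private messages or collect bonds. All results are limits in which the largest party's power tends to zero while $T$ and the other parameters stay fixed.

First, Section 5 treats *plain* contracts, whose balance never changes. Theorem 1 gives the exact threshold capital for a class of penalties that includes slashing, correlated slashing and redistribution. For the payoffs of [13] and no attack proceeds, the threshold is $\max\{\alpha Gx_{\min},\,D/T\}$. This case also holds for $\eta=0$.

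Second, Section 6 treats *betting* contracts. Theorem 2, our main result, shows that capital $B$ guarantees success probability exactly $\min\{1,B/c\}$, where $c$ solves an explicit recursion.

Finally, Section 7 solves the recursion. This gives the sine law of the abstract. It also shows that an attack whose pledgeable proceeds exceed the post-attack penalties needs only superexponentially small capital.

For $T=1$, the results extend the positive guarantee of [13], in the limit, from fixed bribes to all public contracts. For every $T\ge2$, they show that the figure $D$ overstates security whenever the attack lowers the price. The extra rounds act only as a threat. With high probability, a fully funded attack finishes in the first round and places no bet.

## 2 Related work

#### Bribing

Bonneau [3] introduced bribery as a threat to blockchain consensus. Buterin's P+ε attack [5] promises compensation only if the attack fails. It costs almost nothing in equilibrium, but the briber must be able to honor the whole promise. Dal Bó [8] and Monderer and Tennenholtz [16] use the same device. Our contracts build on it, and our subject is the capital that must stand behind such promises.

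Newman [18] gives a block-by-block bribing scheme for Proof-of-Work that has a unique subgame perfect equilibrium and is cheap when miners are small. He argues that slashing largely protects PoS from it. Zhang et al. [22] coordinate an attack through a contract in which validators post external bonds, which our model excludes. Mouallem et al. [17] study the cost of bribing a group in which one alert suffices to stop an attack.

#### Accountability and Slashing

Kannan and Deb [12] argue that slashing raises the cost of bribery to a third of the stake, and [13] gives the formal analysis from which we start. Budish, Lewis-Pye and Roughgarden [4] study when attackers can be punished without harming honest parties. Chung and Liu-Zhang [7] coordinate a risk-free equivocation without transfers, using a large coalition's ability to censor slashing. We assume that penalties are always enforced.

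#### Contracting with Externalities

The closest ideas in economics come from work on exclusionary contracts [19, 21] and sequential vote buying [6]. There, a principal approaches agents one at a time and can often sign them up cheaply, since each expects the principal to succeed anyway. Our contracts rank earlier signers' claims below later ones, which plays the role that sunk payments play in those models. Louis-Sidois and Musolff [14] find the cheapest bribes that pass a proposal in all equilibria when voters have private costs. Basak and Zhou [2] remove coordination failure by releasing public information between groups of movers.

To our knowledge, earlier work does not determine the optimal trade-off between capital and rounds, or the effect of fair bets on it.

Our proofs use three standard tools. Noise limits the influence of small players [1, 10]. A shared constraint in a game can be enforced by a price [20]. Antichains give anti-concentration [9, 15].

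## 3 Execution Framework and Preliminaries

### 3.1 Execution

There are finitely many parties. Party $i$ has power $\mu_i>0$, and $\sum_i\mu_i=1$. We write $\mu(A)=\sum_{i\in A}\mu_i$ and $\bar\mu=\max_i\mu_i$. The security threshold is $\alpha\in(0,1)$.

To *sign* means to double sign as the adversary instructs. Apart from this choice, parties follow the protocol. The attack window has $T\ge1$ rounds. In each round, the parties that have not yet signed decide simultaneously whether to attempt it.

Each attempt fails independently with probability $\eta\in(0,1-\alpha)$, for instance because of a local fault. To everyone else, a failed attempt looks like no attempt. Signatures become public at the end of the round and cannot be withdrawn.

The *signed power* is the total power of the parties that have signed. The attack succeeds if its final value $s_f$ is at least $\alpha$.

### 3.2 Rewards and Utilities

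Let $A$ be the final set of signers and $\beta_i\ge0$ the bribe paid to $i$, in USD. Party $i$ maximizes the expectation of
$$\beta_i+\mu_i\big(h(s_f)-\mathbf 1[i\in A]\,d(s_f)\big).$$
Here $h$ is the value of an honest party's holdings per unit of power, and $d$ is the penalty for signing.

**Definition 1.** Functions $h,d:[0,1]\to[0,V]$ are *admissible* if:

1. both are Lipschitz on $[0,\alpha)$ and on $[\alpha,1]$;
2. $d$ is nondecreasing on each of these intervals and positive on $(0,\alpha)$;
3. $h(z)-d(z)\le h(s)$ whenever $s\le z$.

The last condition says that signing never pays without a bribe.

The *baseline* payoffs are those of the Accountable Reward utility of [13], which covers both slashing and dilution. Let $x(s)=x_{\max}$ for $s<\alpha$ and $x(s)=x_{\min}$ otherwise, where $0\le x_{\min}<x_{\max}$. With free stake $S$, total block rewards $NR$ and total deposit $G>0$,
$$h(s)=(S+NR+G)\,x(s),\qquad d(s)=G\,x(s).$$
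We write $D=\alpha Gx_{\max}$ and $\rho=x_{\min}/x_{\max}$.

Two other admissible rules are:

- *correlated slashing*, with the same $h$ and $d(s)=Gx(s)\min\{s/\alpha,1\}$;
- *redistribution* of forfeited deposits, with $d(s)=Gx(s)/(1-\min\{s,\alpha\})$ and $h(s)=(S+NR)x(s)+d(s)$.

## 4 Formal Model of Public Bribing

### 4.1 Contracts

The adversary starts with capital $B\ge0$ and has no credit. A successful attack brings proceeds $W\ge0$, such as a double spend, which it can pledge to the parties.

**Definition 2.** A *public contract* is a commonly known finite game tree with initial balance $B$. It has three kinds of steps.

- In a *talk step*, parties simultaneously publish messages from finite sets.
- A *round* is a talk step in which parties also choose whether to attempt to sign. Every path contains exactly $T$ rounds.
- A *draw* reveals a fresh public random value, whose distribution is determined by the public history. It may replace the balance $b$ with a balance $b'\ge0$ that depends on this value, provided that $E[b']\le b$.

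At each leaf, the contract pays bribes $\beta_i\ge0$ that depend on the whole public history. Their sum is at most the final balance, plus $W$ if the attack succeeded.

A contract is *plain* if its balance never changes. We call the general class *betting* contracts. Bets concern only draws, so the adversary cannot bet with outsiders on the parties' behavior.

### 4.2 Equilibria

An *equilibrium* is a profile of mixed strategies that depend on the public history and form a Nash equilibrium after every public history. This is subgame perfection, since past failed attempts do not affect payoffs. Equilibria exist by backward induction.

A contract's *guarantee* is the infimum, over its equilibria, of the probability that the attack succeeds. Let $Q^{\rm plain}(B)$ and $Q^{\rm bet}(B)$ be the suprema of the guarantee over plain and betting contracts with capital $B$.

Limits are taken as $\bar\mu\to0$, uniformly over power distributions, with all other parameters fixed. The *price* of the attack is the infimum of the capitals whose best guarantee tends to $1$.

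### 4.3 The Costs of Failure and Success

Suppose that power $s<\alpha$ has signed. For $z\in[s,\alpha)$, define
$$F(s,z)=(z-s)\,d(z),\qquad K(s)=(\alpha-s)\,d(\alpha)-W.$$
Thus $F(s,z)$ is the total penalty of the new signers if the attack stalls at $z$. Similarly, $K(s)$ is their total penalty if the attack just succeeds, minus the proceeds.

## 5 Plain Contracts

A plain contract can survive a stall at $z$ in two ways. It can refund the new signers, or it can finish the attack from $z$ in the remaining rounds. This suggests setting $e_0\equiv\infty$ and
$$e_t(s)=\sup_{z\in[s,\alpha)}\ \min\{F(s,z),\,e_{t-1}(z)\}.$$
Unrolling the recursion gives
$$e_T(0)=\sup_{0=z_0\le\dots\le z_T<\alpha}\ \min_{1\le j\le T}F(z_{j-1},z_j).\tag{1}$$

Theorem 1 shows that nothing else helps. All proofs are in Appendix A.

**Theorem 1.** *Assume the following:*

- *the payoffs $h,d$ are admissible;*
- *$T\ge1$, $W\ge0$, $B\ge0$ and $\eta\in(0,1-\alpha)$ are fixed.*

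*Then, as $\bar\mu\to0$:*

1. *if $B>\max\{K(0),e_T(0)\}$, then $Q^{\rm plain}(B)\to1$;*
2. *if $B<e_T(0)$, then $Q^{\rm plain}(B)\to0$;*
3. *if $B<K(0)$, then $\limsup Q^{\rm plain}(B)<1$.*

*For the baseline payoffs, all three statements also hold with $\eta=0$.*

Let $d_{\max}=\sup_{z<\alpha}d(z)$.

**Corollary 1.** *Under the assumptions of Theorem 1, $e_T(0)\le\alpha d_{\max}/T$. For the baseline payoffs, the price with plain contracts is*
$$\max\{\rho D-W,\ D/T\}.$$
*For redistribution, $e_T(0)=Gx_{\max}\big((1-\alpha)^{-1/T}-1\big)$.*

## 6 Betting Contracts

Suppose that a round ends at signed power $z<\alpha$ and that finishing from there requires capital $c$. A contract with balance $b$ can obtain that capital with probability $q=\min\{1,b/c\}$. The expected penalties of this round's signers and of all later ones, minus the proceeds, are then $(1-q)F(s,z)+qK(s)$. The balance must cover this amount wherever the round ends.

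**Definition 3.** Let $c_0\equiv\infty$. For $t\ge1$ and $s\in[0,\alpha)$, let $c_t(s)$ be the least $b\ge\max\{K(s),0\}$ such that, for all $z\in[s,\alpha)$,
$$(1-q)F(s,z)+qK(s)\le b,\qquad\text{where } q=\min\{1,\,b/c_{t-1}(z)\}.\tag{2}$$

Appendix A.1 shows that $c_t(s)$ exists and is positive.

**Theorem 2.** *Assume the following:*

- *the payoffs $h,d$ are admissible;*
- *$T\ge1$, $W\ge0$, $B\ge0$ and $\eta\in(0,1-\alpha)$ are fixed.*

*Then, as $\bar\mu\to0$,*
$$Q^{\rm bet}(B)\ \longrightarrow\ \min\{1,\ B/c_T(0)\}.$$
*If $B>c_T(0)$, the limit is attained by contracts that use no messages and have a unique equilibrium. In it, with probability tending to $1$, the attack succeeds in the first round and no bet is placed.*

To prove that no contract does better, we build a good equilibrium backwards. In each round we impose a fictitious tax on signing, which keeps the expected signed power just below a point where (2) fails. If the tax were positive, the signers would be losing more than the contract can repay. So the tax is zero, and the play is an equilibrium of the real game.

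Neither price depends on $h$. For the baseline payoffs, free stake and block rewards therefore add no security in the limit.

## 7 The Efficacy of Counterincentives

We now solve the recursion in two cases.

**Theorem 3.** *Assume the setting of Theorem 2, with the baseline payoffs and $W=0$. If $\rho>0$, let $\theta=\arcsin\sqrt\rho$. Then the price with betting contracts is*
$$c_T(0)=\frac{\rho D}{\sin^2\big(\min\{T\theta,\pi/2\}\big)}.$$
*If $\rho=0$, it is $D/T^2$.*

For $\rho>0$, the price starts at $D$ and reaches the post-attack value $\rho D$ after $\lceil\pi/(2\theta)\rceil$ rounds. For small $\rho$ this is about $\frac{\pi}{2}\rho^{-1/2}$, whereas plain contracts need $\lceil1/\rho\rceil$ rounds. The formula resembles the success probability of Grover's search [11], although we use no connection between the two.

**Theorem 4.** *Assume the setting of Theorem 2, and that the margin $M=W-\alpha d(\alpha)$ is positive. Then the price with betting contracts satisfies*
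$$c_T(0)\le\frac{M}{\big(1+TM/(\alpha d_{\max})\big)^T-1}.$$
*Equality holds for the baseline payoffs with $x_{\min}=0$.*

So once an attack is profitable at post-attack prices, no admissible penalty keeps its capital requirement large over many rounds.

#### Bribing Budget Evaluation

Table 1 evaluates the formulas at $D=21.5$ billion USD, the Ethereum figure in [13]. The entries are limit prices for dispersed power. They illustrate the formulas and do not estimate the cost of attacking Ethereum, which has large operators.

| Setting | $T=1$ | $T=2$ | $T=5$ | $T=10$ |
|---|---|---|---|---|
| Plain, $\rho=0$ | 21.5B | 10.75B | 4.3B | 2.15B |
| Betting, $\rho=1/4$, $W=0$ | 21.5B | 7.17B | 5.38B | 5.38B |
| Betting, $\rho=0$, $W=0$ | 21.5B | 5.38B | 860M | 215M |
| Betting, $\rho=0$, $W=D/10$ | 21.5B | 4.89B | 326M | 2.1M |

*Table 1: Limit price of the attack in USD, for the baseline payoffs.*

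## 8 Conclusion

We determined the capital with which a public contract forces a safety violation when power is dispersed. The usual figure $D$ is exact for one round of signing. With more rounds, the price falls to the post-attack value of the penalties minus the proceeds, or to zero if that difference is negative. Within this model, a designer can respond by limiting the number of rounds in which conflicting signatures are useful, or by using collateral that keeps its value after an attack.

Three limits of the analysis remain.

First, the security bounds do not cover private messages, bonds posted by validators, or devices that hold a signature without exposing its author to a penalty.

Second, we fix $T$ before letting power disperse. We do not determine the price when there are large parties or when $T$ grows with their number.

Finally, the security bound for betting contracts needs $\eta>0$. Without failures, a contract can threaten to attack if one particular party refuses, and the price may then depend on $h$.

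## A Proofs

### A.1 Basic Facts

**The recursions.** Assume inductively that $c_{t-1}>0$. The set of $b\ge\max\{K(s),0\}$ that satisfy (2) is closed and contains $V$. It does not contain $0$, because $F(s,z)>0$ for $z>s$. Hence $c_t(s)$ exists and lies in $(0,V]$.

Increasing $s$ does not increase $F(s,z)$ or $K(s)$, and it shrinks the range of $z$. So $c_t$ and $e_t$ are nonincreasing.

To treat both kinds of contract together, set:

- for betting contracts, $C_t=c_t$ and $\varphi(b,c)=\min\{1,b/c\}$;
- for plain contracts, $C_t=\max\{K,e_t\}$ and $\varphi(b,c)=\mathbf 1[b\ge c]$.

For $t\ge1$, the function $C_t$ is nonincreasing with values in $[0,V]$. With $b=C_t(s)$ and $q(z)=\varphi(b,C_{t-1}(z))$, we have
$$K(s)\le b\quad\text{and}\quad(1-q(z))F(s,z)+q(z)K(s)\le b\quad\text{for all }z\in[s,\alpha).\tag{3}$$
For betting contracts this is the definition. For plain contracts, either $F(s,z)\le b$, which gives (3), or $e_{t-1}(z)\le b$. In the second case $K(z)\le K(s)\le b$ implies $q(z)=1$, which again gives (3).

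**Concentration.** Given the public history, the parties sign independently within a round. The signed power $s'$ after the round thus has variance at most $\sum_i\mu_i^2/4\le\bar\mu/4$. By Chebyshev's inequality,
$$\Pr\big[|s'-E s'|>\delta\big]\le\bar\mu/(4\delta^2).\tag{4}$$

### A.2 The Attack

**Lemma 1.** *Let $q$ be nondecreasing with values in $[0,1]$. Let $J$ be a set of $r$ parties, each of power at least $m$, who sign independently with probability $p$. Let $y$ be the power of the signers in $J$ plus an independent random variable. Then*
$$E[q(y+m)-q(y)]\le\max_k\Pr[\mathrm{Bin}(r,p)=k].$$

*Proof.* We have $q(y+m)-q(y)=\int_0^1\mathbf 1[q(y)\le u<q(y+m)]\,du$. Fix $u$ and the independent summand. The sets of signers in $J$ for which the indicator equals $1$ form an antichain, because one more signer raises $y$ by at least $m$.

Suppose this antichain has $a_k$ sets of size $k$. The LYM inequality [15] states that $\sum_k a_k/\binom rk\le1$. The antichain has probability $\sum_k\big(a_k/\binom rk\big)\Pr[\mathrm{Bin}(r,p)=k]$, and the bound follows. ∎

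For fixed $p\in(0,1)$, the bound tends to $0$ as $r\to\infty$.

**Lemma 2.** *Fix a kind of contract, $1\le t\le T$ and $\varepsilon\in(0,1)$. If $\bar\mu$ is small enough, the following holds for every set $A_0$ of earlier signers with power $s<\alpha$.*

*There is a contract of that kind for the last $t$ rounds, with balance $C_t(s)+\varepsilon$, that uses no messages, pays nothing to $A_0$ and has a unique equilibrium. In this equilibrium:*

- *(a) with probability at least $1-\varepsilon$, the signed power lies in $[\alpha,\alpha+\varepsilon]$ after the first round, it does not change later, and no bet is placed;*
- *(b) the expected total payment is at most $(\alpha-s)d(\alpha)+\varepsilon$;*
- *(c) every $i\notin A_0$ has expected utility within $\varepsilon\mu_i$ of $\mu_ih(\alpha)$.*

*Proof.* We use induction on $t$. The case $t=1$ does not invoke the hypothesis.

Let $b=C_t(s)$ and $\zeta=\varepsilon/4$. We choose a small $\delta>0$, set $r=2\lceil1/\delta\rceil$, and then take $\bar\mu$ small in terms of $\delta$. In this proof, $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly over $A_0$, the parties and the outcomes of the first round.

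*Invitations.* Let $U$ be the set of parties outside $A_0$. Form $I\subseteq U$ by adding parties in decreasing order of power until
$$(1-\eta)\mu(I)\ge\alpha-s+\delta.$$
This is possible when $\delta\le1-\eta-\alpha$, and the left side then exceeds the right by at most $\bar\mu$. For small $\bar\mu$, the set $I$ has at least $r$ members. Let $J$ consist of the first $r$ of them.

*Continuation.* Let $Y\subseteq U$ be the set that signs in the first round, and let $z=s+\mu(Y)$. Define $q(z)$ as in (3) for $z<\alpha$, and let $q(z)=1$ for $z\ge\alpha$. This function is nondecreasing.

If $z<\alpha$, then with probability $q(z)$ the contract runs the subcontract that the induction hypothesis gives for $t-1$ rounds, signers $A_0\cup Y$ and accuracy $\delta$. When $0<q(z)<1$, it does so by betting $b$ at fair odds to obtain $b/q(z)=C_{t-1}(z)$. The subcontract's extra $\delta$ comes from the reserve $\varepsilon$. A plain contract never bets, and for $t=1$ no subcontract is run.

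In every other case, including $z\ge\alpha$, the contract *winds down*: it pays $\delta\mu_i$ to each party that has still not signed at the end. By condition 3 of Definition 1 and backward induction, nobody attempts to sign in the unique equilibrium of a wind-down.

Let $v_i(Y)$ be the expected utility of $i\in U$ in this continuation, excluding the payments defined below. For $z<\alpha$, put
$$H(z)=(1-q(z))h(z)+q(z)h(\alpha),\qquad L(z)=(1-q(z))d(z)+q(z)d(\alpha).$$
For $z\ge\alpha$, put $H=h$ and $L=d$. Properties (a) and (c) of the subcontract give
$$v_i(Y)=\mu_i\big(H(z)-\mathbf 1[i\in Y]L(z)+o(1)\big).\tag{5}$$

Extend $h|_{[0,\alpha)}$ and $h|_{[\alpha,1]}$ by constants to Lipschitz functions $h^-,h^+:[0,1]\to[0,V]$. Then $H=(1-q)h^-+qh^+$, so
$$|H(y+\mu_i)-H(y)|\le V\big(q(y+\mu_i)-q(y)\big)+o(1).\tag{6}$$

*Payments for the first round.* There are three.

1. Each invited party that signed, and each uninvited party in $U$ that did not, receives a premium $\zeta\mu_i$.
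2. Each $i\in J\cap Y$ receives a top-up $\max\{v_i(Y\setminus\{i\})-v_i(Y),0\}$.
3. If $z\le\alpha+2\delta$, each $i\in(I\setminus J)\cap Y$ receives $\mu_iL(z)\cdot X/E[X\mid Y]$. Here $X$ is the money left at the end, including any proceeds, after all other payments.

The first two payments depend only on $Y$, and the third goes to parties that have no moves left. So none of them changes the continuation equilibria. Given $Y$, the third has expectation $\mu_iL(z)$.

*Feasibility.* The premiums total at most $\zeta$. By (5), the top-ups total at most $(2V+1)r\bar\mu=o(1)$. The wind-down or the subcontract takes at most $\delta$ from the reserve, and the subcontract respects its own balance. Hence $X\ge\varepsilon/2$ always. It remains to check that $(z-s)L(z)\le E[X\mid Y]$ when $z\le\alpha+2\delta$.

Suppose $z<\alpha$. The bets are fair, so properties (a) and (b) of the subcontract give
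$$E[X\mid Y]\ge b+\varepsilon-\zeta-q(z)K(z)-o(1).$$
On the other hand, (3) gives
$$(z-s)L(z)=(1-q(z))F(s,z)+q(z)\big(K(s)-K(z)\big)\le b-q(z)K(z).$$

Suppose $\alpha\le z\le\alpha+2\delta$. Then, using $b\ge K(s)$,
$$X\ge b+W+\varepsilon/2\ge(\alpha-s)d(\alpha)+\varepsilon/2\ge(z-s)d(z).$$
So the contract is feasible in both cases.

*Uniqueness.* We eliminate strictly dominated first-round actions in three steps. The gain from attempting is $1-\eta$ times the expected gain from signing.

First, a party $i\in J$ gains at least $\zeta\mu_i$ from signing, whatever the others do. So all of $J$ attempts.

Now take $i\in U\setminus J$, and let $y$ be the signed power after the round, excluding $i$. Every member of $J$ has power at least $\mu_i$. By Lemma 1 and (6), $E|H(y+\mu_i)-H(y)|=o(1)$, whatever the parties outside $J$ do.

Second, if $i\notin I$, then by (5) its gain from signing is at most $\mu_i(-\zeta+o(1))<0$. So no uninvited party attempts.

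Third, let $i\in I\setminus J$. Since only invited parties attempt, $Ey\le\alpha+\delta+\bar\mu$. By (4), $y+\mu_i\le\alpha+2\delta$ with probability $1-o(1)$. On that event the third payment cancels the term $L$ in (5). So the gain from signing is at least $\mu_i(\zeta-o(1))>0$.

Thus the equilibrium is unique, and exactly the parties in $I$ attempt.

*Properties.* By (4), the event $z\in[\alpha+\delta/2,\alpha+2\delta]$ has probability $1-o(1)$. This gives (a).

On this event, the total payment is at most $(z-s)d(z)+\zeta+o(1)$. For any $Y$, its conditional expectation is at most $V+1+W$. This gives (b).

On the same event, every $i\in U$ has utility $\mu_i(h(\alpha)+o(1))$ before its premium. For $i\in J\cap Y$ this uses $z-\mu_i\ge\alpha$. For any $Y$, the conditional expected utility of $i$ is bounded in absolute value by a constant times $\mu_i$. This gives (c). ∎

### A.3 Good Equilibria

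In this subsection, $o(1)$ denotes a quantity that tends to $0$ with $\bar\mu$, uniformly over contracts, histories and balances.

Given a strategy profile, a party *refuses* if it keeps the same distribution of messages at every public history but never attempts to sign.

**Lemma 3.** *Consider a public history with signed power $s_0$ and balance $b$. Take a continuation profile in which no party that has yet to sign gains by refusing, and let $p$ be its success probability. Then*
$$E\big[(s_f-s_0)\,d(s_f)\big]\le b+Wp+V\sqrt{\bar\mu\,\eta^{-T}}.$$

*Proof.* Let $U$ be the set of parties that have yet to sign, and fix $i\in U$. In each remaining round, let $\pi_i$ be the conditional probability that $i$ signs, given the earlier public history and its own message in that round. Then $\pi_i\le1-\eta$. Define
$$Z_i=\mathbf 1[i\text{ never signs}]\prod_{\text{remaining rounds}}(1-\pi_i)^{-1}.$$

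Parties randomize independently given the public history. Therefore $Z_i$ is the density, with respect to the given profile, of the law of the public history when $i$ refuses. Likewise, $Z_iZ_j$ is the density when two distinct parties $i$ and $j$ both refuse. Hence $EZ_i=1$ and $EZ_iZ_j=1$.

Also $Z_i\le\eta^{-T}$, so $EZ_i^2\le\eta^{-T}$. The variables $Z_i-1$ are thus orthogonal, and
$$E\Big[\Big(\sum_{i\in U}\mu_i(Z_i-1)\Big)^2\Big]\le\bar\mu\,\eta^{-T}.$$

Bribes are nonnegative, so refusing gives $i$ at least $\mu_iE[Z_ih(s_f)]$. By assumption,
$$E\beta_i-\mu_iE\big[\mathbf 1[i\in A]\,d(s_f)\big]\ge\mu_iE\big[(Z_i-1)h(s_f)\big].$$
Sum over $U$. By Cauchy–Schwarz, the right sides sum to at least $-V\sqrt{\bar\mu\eta^{-T}}$. The balance is a supermartingale, so $\sum_iE\beta_i\le b+Wp$. ∎

On success, $(s_f-s_0)d(s_f)\ge(\alpha-s)d(\alpha)$ whenever $s_0\le s<\alpha$. So every equilibrium after such a history satisfies
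$$pK(s)\le b+o(1).\tag{7}$$

**Lemma 4.** *Consider a round that starts with signed power $s_0\le\ell$, and fix a continuation equilibrium after each of its outcomes. There are mixed actions for this round and a number $\tau\ge0$ such that:*

1. *the actions form a Nash equilibrium when signing in this round costs party $i$ an extra $\tau\mu_i$;*
2. *the resulting signed power $s'$ satisfies $Es'\le\ell$, with equality if $\tau>0$.*

*Proof.* Add a player who simultaneously chooses a tax rate in $\{0,\bar\tau\}$ and receives that rate times $s'-\ell$. Take $\bar\tau$ so large that attempting to sign is strictly dominated at rate $\bar\tau$. This finite game has a Nash equilibrium. Let $\tau$ be its expected tax rate.

If $Es'>\ell$, the new player chooses $\bar\tau$. Then nobody attempts and $s'=s_0\le\ell$, a contradiction. If $Es'<\ell$, the new player chooses $0$. ∎

**Lemma 5.** *Fix $0\le t\le T$, $s\in[0,\alpha)$ and $\gamma>0$. Consider any public history with $t$ rounds left, signed power at most $s$ and balance $b$.*

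1. *If $\gamma<c_t(s)$, some continuation equilibrium has success probability at most $b/\gamma+o(1)$.*
2. *If the contract is plain and $b\le\gamma<e_t(s)$, some continuation equilibrium has success probability $o(1)$.*

*Proof.* We use induction on $t$. For $t=0$ the attack cannot succeed.

For $t\ge1$, it suffices to treat histories at which a round is about to start. We then work backwards through the preceding talk steps and draws, choosing any Nash equilibrium at each talk step. Both bounds survive this averaging. For the first, this is because the bound is affine and increasing in $b$. Let $s_0\le s$ be the signed power at the start of the round.

*(1).* We may assume $b\le\gamma$, since the claim is otherwise trivial. If $\gamma<K(s)$, then (7) proves the claim for every equilibrium. So assume $\gamma\ge K(s)$.

Since $\gamma<c_t(s)$, condition (2) fails for the value $\gamma$ at some $z$. As $K(s)\le\gamma$, this forces $z>s$ and $\gamma<c_{t-1}(z)$. By continuity we can choose $\gamma'\in(\gamma,c_{t-1}(z))$ and $\delta\in(0,(z-s)/2)$ such that $F'=F(s,z-2\delta)$ satisfies
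$$\Big(1-\frac{\gamma}{\gamma'}\Big)F'+\frac{\gamma}{\gamma'}K(s)>\gamma.\tag{8}$$
In particular, $F'>K(s)$. These choices depend on neither the contract nor the power distribution.

After each outcome of the round with $s'\le z$, fix the equilibrium that the induction hypothesis gives for $(t-1,z,\gamma')$. After other outcomes, fix any equilibrium. Apply Lemma 4 with $\ell=z-\delta$. By (4), the resulting profile has success probability
$$p\le b/\gamma'+o(1).\tag{9}$$

Suppose that $\tau>0$. Then $Es'=z-\delta$, so $s_f\ge z-2\delta$ with probability $1-o(1)$.

Lemma 3 applies to this profile. Indeed, a party's true utility is at least its taxed utility. That is at least its utility from keeping its message distribution, not attempting in this round, and then following the continuation equilibrium. This incurs no tax, and it is at least as good as refusing throughout.

On success, $(s_f-s_0)d(s_f)\ge(\alpha-s)d(\alpha)$. On failure with $s_f\ge z-2\delta$, the same quantity is at least $F'$. Lemma 3 therefore gives
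$$(1-p)F'+pK(s)\le b+o(1)\le\gamma+o(1).\tag{10}$$
The left side decreases in $p$, and (9) gives $p\le\gamma/\gamma'+o(1)$. For small $\bar\mu$ this contradicts (8).

Hence $\tau=0$ and the profile is an equilibrium. Since $\gamma'>\gamma$, (9) proves the claim.

*(2).* Choose $z$ with $F(s,z)>\gamma$ and $e_{t-1}(z)>\gamma$. Then choose $\delta\in(0,(z-s)/2)$ with $F'=F(s,z-2\delta)>\gamma$. Build the profile as above, using the induction hypothesis for $(t-1,z,\gamma)$. Now $p=o(1)$.

If $\tau>0$, then (10) gives $F'\le\gamma+o(1)$, which is false for small $\bar\mu$. So the profile is an equilibrium. ∎

### A.4 Proofs of Theorems 1 and 2

**Theorem 2.** Lemma 5(1) gives $\limsup Q^{\rm bet}(B)\le B/\gamma$ for every $\gamma\in(0,c_T(0))$.

If $B>c_T(0)$, Lemma 2 with $A_0=\emptyset$ and arbitrarily small $\varepsilon$ gives the required contracts.

If $B\le c_T(0)$, the contract first bets its capital to obtain $c_T(0)+\varepsilon$ with probability $B/(c_T(0)+\varepsilon)$. After a win it runs the contract of Lemma 2, and after a loss it pays nothing. Its guarantee is at least $(1-\varepsilon)B/(c_T(0)+\varepsilon)$. Let $\varepsilon\to0$. ∎

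**Theorem 1.** For $\eta>0$, the three statements follow from Lemma 2, Lemma 5(2) and (7), respectively. It remains to treat the baseline payoffs with $\eta=0$.

*Statement 1.* Lemma 2 uses $\eta>0$ only to make the signers in $J$ random. We change their payments as follows. Pay each $i\in J$, whether or not it signs, the top-up
$$\max\{v_i(Y\cup\{i\}),\,v_i(Y\setminus\{i\})\}-v_i(Y).$$
Split $J$ into pairs. In each pair, the first member receives its premium if the two act alike, and the second receives its premium otherwise.

A member's own action now affects its utility only through this game of matching pennies. So in every equilibrium the members of $J$ sign independently with probability $1/2$, and Lemma 1 applies. The rest of the proof is unchanged, since $\mu(J)\le r\bar\mu$ can be made much smaller than $\delta$.

*Statement 2.* Strengthen Lemma 5(2) to say that the success probability is also $o(1)$ when any one party refuses. This property passes through the induction, because a refusal can only lower $s'$.

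In the profile built there, refusing then gives $i$ at least $\mu_i(h(0)-o(1))$. For the baseline payoffs, $h(0)\ge Eh(s_f)$. Summing over the parties gives the conclusion of Lemma 3 with error $o(1)$, which is all that the proof uses.

*Statement 3.* In an equilibrium with success probability $p$, refusing gives $i$ at least
$$\mu_ih(\alpha)\ge\mu_i\big(Eh(s_f)-(1-p)V\big).$$
Summing gives $pK(0)\le B+(1-p)V$. Hence $p\le(B+V)/(K(0)+V)<1$. ∎

**Corollary 1.** In (1), some interval has length at most $\alpha/T$, so $e_T(0)\le\alpha d_{\max}/T$. For the baseline payoffs, equal intervals approach this bound, and $K(0)=\rho D-W$.

For redistribution,
$$F(s,z)=Gx_{\max}\Big(\frac{1-s}{1-z}-1\Big).$$
The $T$ ratios $(1-z_{j-1})/(1-z_j)$ have product $1/(1-z_T)$. Their minimum is largest when they are equal and $z_T\to\alpha$. ∎

### A.5 Closed Forms

**Theorem 3.** Choose units with $Gx_{\max}=1$. We show that $c_t(s)=\kappa_t(\alpha-s)$, starting from $\kappa_0=\infty$.

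Write $b=\kappa(\alpha-s)$, $u=(\alpha-z)/(\alpha-s)\in(0,1]$ and $\lambda=\kappa/\kappa_{t-1}$. The condition $b\ge K(s)$ says that $\kappa\ge\rho$, and it implies (2) for $u\le\lambda$. For $u>\lambda$ we have $q=\lambda/u$, and (2) reads
$$\Big(1-\frac\lambda u\Big)(1-\rho-u)\le\kappa-\rho.$$

If $\lambda\ge1-\rho$, the left side is nonpositive. Otherwise its supremum is $(\sqrt{1-\rho}-\sqrt\lambda)^2$. This is attained at $u=\sqrt{\lambda(1-\rho)}$, or approached as $u\to0$ when $\lambda=0$. In both cases, a value $\kappa\ge\rho$ is feasible exactly when
$$\sqrt{\kappa-\rho}+\sqrt{\kappa/\kappa_{t-1}}\ge\sqrt{1-\rho}.\tag{11}$$

If $\rho=0$, this gives $\kappa_t^{-1/2}=1+\kappa_{t-1}^{-1/2}$, so $\kappa_T=1/T^2$.

If $\rho>0$, write $\kappa=\rho/\sin^2\psi$ with $\psi\in(0,\pi/2]$, and $\kappa_{t-1}=\rho/\sin^2\psi_{t-1}$ with $\psi_0=0$. Multiplying (11) by $\sin\psi$ turns it into
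$$\sin\theta\cos\psi+\sin\psi_{t-1}\ge\cos\theta\sin\psi.$$
This says $\sin(\psi-\theta)\le\sin\psi_{t-1}$, or equivalently $\psi\le\psi_{t-1}+\theta$. The least $\kappa$ corresponds to the largest $\psi$. Hence $\psi_t=\min\{\psi_{t-1}+\theta,\pi/2\}$, and so $\psi_T=\min\{T\theta,\pi/2\}$. ∎

**Theorem 4.** The function $g(y)=\log\big(1+M/(yd_{\max})\big)$ is convex and decreasing on $(0,\infty)$. Let $\hat c_0\equiv\infty$, and for $t\ge1$ define $\hat c_t(m)$ by
$$\log\big(1+M/\hat c_t(m)\big)=t\,g(m/t).$$
We prove $c_t(s)\le\hat c_t(\alpha-s)$ by induction.

Write $m=\alpha-s$ and $y=z-s$. Let $\hat F=yd_{\max}$ and $c'=\hat c_{t-1}(m-y)$. We have $F(s,z)\le\hat F$ and $K(s)\le-M$. The expression $(1-q)\hat F-qM$ decreases in $q$, and $c_{t-1}(z)\le c'$ by induction. So for $b>0$, condition (2) follows from
$$(1-\hat q)\hat F-\hat qM\le b,\qquad\text{where }\hat q=\min\{1,b/c'\}.$$

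This is trivial for $y=0$. For $y>0$, it is equivalent to
$$1+\frac Mb\le\Big(1+\frac M{\hat F}\Big)\Big(1+\frac M{c'}\Big).\tag{12}$$
Indeed, both inequalities hold when $b\ge c'$, and for $b<c'$ one is a rearrangement of the other.

For $t\ge2$, the logarithm of the right side of (12) is
$$g(y)+(t-1)\,g\Big(\frac{m-y}{t-1}\Big).$$
By convexity, its minimum over $y\in(0,m)$ is $t\,g(m/t)$. For $t=1$ the logarithm is $g(y)$, whose infimum is $g(m)$. So the least $b$ that satisfies (12) for all $y$ is $\hat c_t(m)$, which proves the bound.

For the baseline payoffs with $x_{\min}=0$, we have $F=\hat F$ and $K\equiv-M$. By the same induction every comparison above is an equality, so $c_T(0)=\hat c_T(\alpha)$. ∎
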